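# BV-OPTIMAL CONTROLS OF THE HEAT EQUATION HAVE FINITELY MANY JUMPS FOR ALMOST EVERY $H^s$-TARGET EXACTLY WHEN $s\le 1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a total variation cost produces piecewise constant optimal controls in parabolic tracking problems. The targets have $s$ square integrable time derivatives, and "almost every" is meant in the sense of prevalence. We consider monotone semilinear equations with a bounded $H^1_0$ initial state and a nonlinearity that is locally $C^{1,1}$ in time and state, under the usual existence hypothesis. If $s\le1$, then for almost every target the global solution is unique and is a step function with finitely many jumps. If $1<s<2$, then for almost every target its derivative is supported on a set of dimension at most $s-1$. For the linear heat equation both results are optimal. When $1<s<2$, a Cantor part and the dimension $s-1$ occur for a non-negligible set of targets. When $s\ge2$, an absolutely continuous part occurs for an open set of targets.

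**AMS subject classifications.** 35K58, 49K20, 49N60, 28C20, 26A45

**Key words.** Total variation, optimal control, number of jumps, Cantor part, prevalence, Gaussian measures

## 1. Introduction

We study the structure of the global solutions of

$$\text{(P)}\qquad \min_{u\in BV(0,T)^m} J(u)=\frac12\|y_u-y_d\|^2_{L^2(Q)}+\sum_{j=1}^m\Big(\alpha_j\|u_j'\|_{\mathcal M(0,T)}+\frac{\beta_j}{2}\Big(\int_0^Tu_j\,dt\Big)^2\Big),$$

where $Q=\Omega\times(0,T)$ and $y_u$ solves

$$\partial_ty-\Delta y+f(x,t,y)=\sum_{j=1}^mu_j(t)g_j(x)\ \text{ in }Q,\qquad y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=y_0. \tag{1.1}$$

Casas, Kruse and Kunisch [5] proposed (P) in order to obtain piecewise constant controls with few jumps. They proved that $\bar u_j'$ is supported where an integrated adjoint state $\bar\Phi_j$ equals $\pm\alpha_j$. The control is therefore a step function if this set happens to be finite. Some of their computations show step functions, while others show supports of positive measure. This leaves open which behavior is to be expected.

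We show that the answer depends on the time regularity of the target. Let $L^{\hat p}(Q)$ be the space of targets used in [5], and set

$$X^s=H^s(0,T;L^2(\Omega))\cap L^{\hat p}(Q),\qquad s\ge0 .$$

We work under the hypotheses of [5], including its condition for existence. In addition we assume $y_0\in H_0^1(\Omega)$ and some time regularity of $f$; see (A) below. The results are the following.

1. If $0\le s\le1$, then for almost every $y_d\in X^s$ the solution is unique and is a step function with finitely many jumps (Theorem 4.1).
2. If $1<s<2$, then for almost every $y_d\in X^s$ the solution is unique and each $\operatorname{supp}\bar u_j'$ has upper box dimension at most $s-1$ (Theorem 3.3).
3. Let $f\equiv0$. If $1<s<2$, the solution has a Cantor part and the dimension equals $s-1$ for a non-negligible set of targets. If $s\ge2$, it has an absolutely continuous part for a whole ball of targets (Theorem 5.1).

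Finiteness of the set $\{|\bar\Phi_j|=\alpha_j\}$ is a standing hypothesis in later work on BV-controls. It underlies the error estimates for elliptic and wave equations in [9, 7] and the linear convergence of the algorithm in [18]. Finite support is known for suitable solutions when the observation is finite dimensional [3, 4], and for suitable concave penalties [14]. Neither case covers (P). Regularity for almost all data has been studied for free boundary problems; see [8]. The exponent $s-1$ also appears for the convex minorant of integrated fractional Brownian motion plus a parabola [16, 13]. That is a second order obstacle problem, whereas $\bar\Phi_j$ solves a nonlocal obstacle problem of fourth order.

We start from an idea of mathematical statistics. Stein's Gaussian integration by parts [17] relates the sensitivity of an estimator to its number of active parameters [12, 19, 15]. Applied scale by scale, it gives the dimension bound. It does not give finiteness for $s=1$, because for perturbations in $X^1$ the resulting bound per scale does not decay. We therefore analyze an accumulation point of the support directly. A one-sided test function shows that the support cannot skip many consecutive scales near such a point. A volume estimate for the gradient of the value function, in the spirit of Alexandrov's maximum principle, shows that it cannot occupy many scales either. For $s>1$ we use a Campanato iteration, driven by an energy inequality between two contact points.

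Section 2 contains the assumptions and the deterministic estimates. Section 3 introduces the Gaussian perturbations and bounds the size of the support. Finiteness is proved in Section 4, and optimality in Section 5.

## 2. Assumptions and Auxiliary Results

As in [5], $\Omega\subset\mathbb R^n$, $n\le3$, is a bounded Lipschitz domain, $\alpha_j>0$, $\beta_j\ge0$, and the functions $g_j\in L^\infty(\Omega)\setminus\{0\}$ have disjoint supports. We fix a finite $\hat p$ with $\hat p\ge2$ if $n=1$ and $\hat p>1+n/2$ otherwise.

The Borel function $f$ is $C^2$ in $y$, with $f(\cdot,\cdot,0)\in L^{\hat p}(Q)$ and $\partial_yf\ge0$. On each set $Q\times[-M,M]$, the derivatives $\partial_yf$ and $\partial_y^2f$ are bounded, and $\partial_y^2f$ is uniformly continuous with respect to $y$. For existence we suppose that either all $\beta_j$ are positive or $\partial_yf\le C(1+|y|^q)$ with some $q\in[1,2)$. We add one assumption.

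**(A)** $y_0\in H_0^1(\Omega)\cap L^\infty(\Omega)$. Moreover, $f$ is differentiable in $(t,y)$, and its gradient in these variables is bounded and Lipschitz on each $[0,T]\times[-M,M]$, uniformly in $x$.

The second part of (A) is automatic if $f$ does not depend on $t$.

A *solution* always means a global solution. We denote its state by $\bar y$, and its adjoint state by $\bar\varphi$:
$$-\partial_t\bar\varphi-\Delta\bar\varphi+\partial_yf(\bar y)\bar\varphi=\bar y-y_d,\qquad\bar\varphi(T)=0 .$$
All equations carry homogeneous Dirichlet conditions, and $(\cdot,\cdot)$ is the scalar product of $L^2(\Omega)$ or $L^2(Q)$.

We use the following results of [5, Sections 2 and 3]. Problem (P) has a solution for every $y_d\in X^0$, which is unique if $f\equiv0$. The map $u\mapsto y_u$ and the functional $F(u)=J(u)-\sum_j\alpha_j\|u_j'\|_{\mathcal M}$ are $C^2$ on $L^2(0,T)^m$, and

$$F''(\bar u)v^2=\int_Q\big(1-\bar\varphi\,\partial_y^2f(\bar y)\big)z_v^2+\sum_j\beta_j\Big(\int_0^Tv_j\Big)^2, \tag{2.1}$$

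where $\partial_tz_v-\Delta z_v+\partial_yf(\bar y)z_v=\sum_jv_jg_j$ and $z_v(0)=0$. The functions $\bar\Phi_j(t)=\int_0^t(\bar\varphi,g_j)+\beta_jt\int_0^T\bar u_j$ satisfy

$$\bar\Phi_j(0)=\bar\Phi_j(T)=0,\qquad|\bar\Phi_j|\le\alpha_j,\qquad\operatorname{supp}(\bar u_j')^\pm\subset\{\bar\Phi_j=\pm\alpha_j\}. \tag{2.2}$$

If $f\equiv0$, these conditions are also sufficient, by convexity.

**Definition 2.1** ([6, 10]). A subset of a separable Banach space $X$ is *negligible* (Haar null, or shy) if it lies in a Borel set $E$ for which there is a Borel probability measure $\mathfrak m$ with $\mathfrak m(E+y)=0$ for all $y\in X$. A property holds for *almost every* element if it holds outside a negligible set.

Countable unions of negligible sets are negligible, and balls are not. A continuous convex function on $X$ is Gâteaux differentiable almost everywhere [1, Chapter 6].

**Lemma 2.2.** *Let $\sigma\ge0$, $0<\tau<T$ and $\partial_tw-\Delta w=r$. Then*
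$$\|w\|_{H^{1+\sigma}(\tau,T;L^2(\Omega))}\le C\big(\|r\|_{H^\sigma(0,T;L^2(\Omega))}+\|w(0)\|_{L^2(\Omega)}\big).$$

*Proof.* Extend $r$ to $H^\sigma(\mathbb R;L^2(\Omega))$. Since $\|(\mathrm i\omega-\Delta)^{-1}\|\le C/(1+|\omega|)$, the Fourier transform gives a solution $\tilde w\in H^{1+\sigma}(\mathbb R;L^2(\Omega))$. The difference $w-\tilde w=e^{t\Delta}(w(0)-\tilde w(0))$ is smooth for $t>0$, with the required bounds. ∎

The $g_j$ are linearly independent, so we can fix $\psi_j\in C_c^\infty(\Omega)$ with $(g_i,\psi_j)=\delta_{ij}$. For a solution $\bar u$ and a function $H$ of time we put

$$N_j(t)=\big(f(\cdot,t,\bar y(t)),\psi_j\big),\qquad B_jH=(\partial_t+\Delta)(H'\psi_j)=H''\psi_j+H'\Delta\psi_j .$$

**Lemma 2.3.** *Let $y_d$ range over a bounded subset of $X^0$. There are $C,c>0$ such that every solution satisfies $\operatorname{supp}\bar u_j'\subset[3c,T-3c]$ and*

$$\|\bar u\|_{BV}+\|\bar y\|_{L^\infty}+\|\bar\varphi\|_{L^\infty}+\|\bar\Phi_j'\|_{L^\infty}+\|N_j'\|_{L^2}\le C, \tag{2.3}$$

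$$\int_c^{T-c}|N_j'(t+h)-N_j'(t)|\,dt\le Ch^{1/4}\qquad(0<h<c). \tag{2.4}$$

*Proof.* Comparison with $u=0$ bounds $\|\bar y\|_{L^2(Q)}$ and the control cost. The existence proof in [5] shows that these two bounds imply a bound for $\bar u$ in $BV$. The bounds for $\bar y$, $\bar\varphi$ and $\bar\Phi_j'$ follow. Together with (2.2) they keep the supports away from $0$ and $T$.

By (A), $\bar y$ and $f(\bar y)$ are bounded in $H^1(0,T;L^2(\Omega))$, which completes (2.3). Since $BV(0,T)\subset H^{1/4}(0,T)$, Lemma 2.2 bounds $\partial_t\bar y$ in $H^{1/4}(c,T;L^2(\Omega))$. We have $N_j'=(\partial_tf(\bar y)+\partial_yf(\bar y)\partial_t\bar y,\psi_j)$, so the integrand in (2.4) is at most
$$C\int_\Omega\big(h+|\bar y(t+h)-\bar y(t)|\big)\big(1+|\partial_t\bar y(t)|\big)\,dx+C\|\partial_t\bar y(t+h)-\partial_t\bar y(t)\|_{L^2(\Omega)} .$$
Integration gives (2.4). ∎

The dependence of (P) on the target is described by

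$$U(y_d)=\tfrac12\|y_d\|_{L^2(Q)}^2-\inf_uJ(u).$$

This is a supremum of affine functions of $y_d$, and it is bounded above on bounded sets. Hence $U$ is convex and continuous on $L^2(Q)$. Every optimal state belongs to $\partial U(y_d)$. At a point where $U|_{X^s}$ is Gâteaux differentiable, the optimal state is therefore unique, and it determines the control. Thus

$$\text{for each }s\ge0,\text{ (P) has a unique solution for almost every }y_d\in X^s. \tag{2.5}$$

Until the end of Section 4 we fix $j$ and write $\bar u'$, $N$, $B$, $\psi$ for $\bar u_j'$, $N_j$, $B_j$, $\psi_j$.

A *triple* is a set of three points $t_1<t_2<t_3$ in $\operatorname{supp}\bar u'$. Its *hat function* $V$ is continuous, vanishes outside $(t_1,t_3)$, equals $1$ at $t_2$, and is affine in between. If $d=t_3-t_1$ is the diameter, then
$$\|V\|_{L^2}^2=d/3,\qquad\int H''V=d\,H[t_1,t_2,t_3],$$
where the bracket is the second divided difference. We write $z_V$ for $z_v$ with $v_j=V'$ and all other components zero.

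**Lemma 2.4.** *Let $y_d$ range over a bounded subset of $X^0$. There are $C,\Lambda>0$ such that the following holds for every solution. If $V$ is a linear combination of hat functions and $b\in L^2(Q)$, then*

$$\liminf_{r\to0}\frac{U(y_d+rb)+U(y_d-rb)-2U(y_d)}{r^2}\ge2(b,z_V)-\Lambda\|V\|_{L^2}^2 . \tag{2.6}$$

*If $H\in C_c^\infty(0,T)$, then*

$$(\bar y,BH)=\int H\,d\bar u'-\int HN'\,dt . \tag{2.7}$$

*If moreover $V$ is the hat function of a triple of diameter $d$, then*

$$\big|(BH,z_V)-d\,H[t_1,t_2,t_3]\big|\le C\sqrt d\,\|H'\|_{L^2}. \tag{2.8}$$

*Proof.* Let $\varphi$ solve the adjoint equation with a right hand side $w\in L^2(Q)$. Then $(z_V,w)=-\int V(\partial_t\varphi,g_j)$ and $\|\partial_t\varphi\|_{L^2(Q)}\le C\|w\|_{L^2(Q)}$. Hence $\|z_V\|_{L^2(Q)}\le C\|V\|_{L^2}$.

Testing (1.1) with $H'\psi$ gives (2.7). Testing the linearized equation gives
$$(BH,z_V)=\int H''V+(\partial_yf(\bar y)z_V,H'\psi),$$
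and hence (2.8).

Now let $v$ have only a $j$-th component, with mean zero and with $v_j'=h\bar u'$ for a bounded Borel function $h$. Then $r\mapsto\|\bar u'+rv_j'\|_{\mathcal M}$ is affine near $0$. By the definition of $U$,
$$U(y_d\pm rb)-U(y_d)\ge J(\bar u)-J(\bar u\pm rv)\pm r\,(b,y_{\bar u\pm rv}).$$
We add these two inequalities. The left side of (2.6) is then at least $2(b,z_v)-F''(\bar u)v^2$, which by (2.1) is at least $2(b,z_v)-C\|z_v\|^2_{L^2(Q)}$.

Finally, $V''$ is a finite combination of Dirac measures at points of $\operatorname{supp}\bar u'$. Replace each of them by the normalized restriction of $|\bar u'|$ to a shrinking neighborhood of the point. The primitives with mean zero are functions $v_j$ of the above kind, and they converge to $V'$ in $L^2(0,T)$. This proves (2.6). ∎

## 3. Gaussian Perturbations and the Size of the Support

Let $1\le s<2$. Let $Z_1,\dots,Z_m$ be independent copies of

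$$\sum_{i\ge1}\sigma_i\xi_i\sqrt{2/T}\,\sin(i\pi t/T),\qquad\sigma_i=i^{-s-5/2}\log^{-2/3}(i+1),$$

where the $\xi_i$ are independent standard normal variables. Since $\sum i^{2s+4}\sigma_i^2<\infty$, we have $Z_j\in H^{s+2}(0,T)$ almost surely. For an arbitrary $y_*\in X^0$ we consider the random target

$$y_d=y_*+\sum_{j=1}^mB_jZ_j,\qquad\text{where }\sum_jB_jZ_j\in X^s\text{ almost surely.} \tag{3.1}$$

If $H\in C_c^\infty(0,T)$ has sine coefficients $\hat H_i$, its Cameron–Martin norm is $|H|_s=(\sum\sigma_i^{-2}\hat H_i^2)^{1/2}$. It satisfies $\|BH\|_{X^0}\le C|H|_s$. For linearly independent $H_1,\dots,H_k$ with Gram matrix $\Gamma$ in this norm, we have the standard decomposition [2, Chapter 2]

$$Z_j=\sum_{i=1}^k\zeta_iH_i+Z^\perp,\qquad\zeta\sim\mathcal N(0,\Gamma^{-1})\text{ independent of }Z^\perp. \tag{3.2}$$

By Hadamard's inequality, the density of $\zeta$ is at most $\prod_i|H_i|_s$.

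By (3.2) and Alexandrov's theorem, the restriction of $U$ to $y_d+\operatorname{span}\{BH_i\}$ is almost surely twice differentiable at $y_d$. We write $q_H$ and $D_H$ for the first and second derivatives of $U$ at $y_d$ in the direction $BH$. Then $q_H=(\bar y,BH)$ for every solution, and $D_H$ is the left side of (2.6) with $b=BH$.

Only countably many functions $H$ will be used. All exceptional events below are expressed through these derivatives of $U$. They are therefore Borel subsets of $X^0$ that do not depend on $y_*$. If such a set has probability zero for every $y_*$, its intersection with $X^\sigma$ is negligible for each $\sigma\le s$.

Put $\delta_\ell=2^{-\ell}$. Fix $\chi\in C_c^\infty(-\frac14,\frac14)$ with $0\le\chi\le1$ and $\chi=1$ on $[-\frac18,\frac18]$. Our test functions are

$$H_{a,R,h}(t)=\big((t-a)^2-h^2\big)\,\chi\Big(\frac{t-a}R\Big),\qquad0\le h\le R\le\tfrac12,$$

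and we write $H_{a,R}$ when $h=0$. If the support lies in $(0,T)$, integration by parts gives $|\hat H_i|\le CR^3\min\{1,(iR)^{-6}\}$. Consequently

$$\|H\|_{L^\infty}\le CR^2,\qquad\|H'\|_{L^2}\le CR^{3/2},\qquad|H|_s\le CR^{-s}|\log R|^{2/3}. \tag{3.3}$$

From now on $O$ is an open ball in $X^0$, and $2O$ is the concentric ball of twice the radius. Constants may depend on $O$, and "large $\ell$" means larger than such a constant. With $c$ from Lemma 2.3 for $2O$, we use the grids $\mathcal G_\ell=\delta_\ell\mathbb Z\cap[2c,T-2c]$.

A *triple of level $\ell$ at $a$* is a triple in $[a-2\delta_\ell,a+2\delta_\ell]$ of diameter greater than $\delta_\ell/2$. Suppose that such a triple exists, that $H''=2$ on this interval, and that $\|H'\|_{L^2}\le\delta_\ell$. Then (2.8), and (2.6) applied to multiples of the hat function, give for large $\ell$

$$D_H\ge\frac{(BH,z_V)^2}{\Lambda\|V\|_{L^2}^2}\ge c_0\delta_\ell . \tag{3.4}$$

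**Lemma 3.1.** *Let $\Theta:\mathbb R\to\mathbb R$ be continuous and nondecreasing, with slope one on an open interval $\mathcal I$. For $H\in C_c^\infty(0,T)\setminus\{0\}$, $\kappa>0$ and $\ell\ge1$,*
$$\mathbb P\big(y_d\in O,\ q_H\in\mathcal I,\ D_H\ge\kappa\big)\le2e^{-\ell^2/2}+\frac{C\ell\,|H|_s}{\kappa}\,\mathbb E\big[1_{2O}(y_d)\,|\Theta(q_H)|\big].$$

*Proof.* By (3.2), $y_d=y(\xi)=y^\perp+\xi BH/|H|_s$, where $\xi$ is standard normal and independent of $y^\perp$. Fix $y^\perp$. The function $W(\xi)=\Theta(q_H(y(\xi)))$ is nondecreasing, and $W'\ge\kappa/|H|_s$ almost everywhere on the event in question.

Let $\rho$ be the standard normal density. Multiplying it by Lipschitz cutoffs, we obtain a compactly supported $\vartheta\ge0$ with two properties: $\vartheta=\rho$ where $|\xi|\le\ell$ and $y(\xi)\in O$, and $|\vartheta'|\le C\ell\rho\,1_{2O}(y(\xi))$. Then
$$\int\vartheta W'\,d\xi\le\int\vartheta\,dW=-\int\vartheta'W\,d\xi\le C\ell\int1_{2O}(y(\xi))\,|W|\,\rho\,d\xi .$$
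It remains to average over $y^\perp$ and to use $\mathbb P(|\xi|>\ell)\le2e^{-\ell^2/2}$. ∎

**Proposition 3.2.** *There are Borel functions $S_L$ of $y_d$, $L\ge1$, with*
$$\mathbb E[1_O\,S_L]\le CL^3\,2^{(s-1)L}$$
*such that, almost surely on $O$ and for every solution, each $\delta_L$-separated subset of $\operatorname{supp}\bar u'$ has at most $S_L$ points.*

*Proof.* For large $\ell$, say $\ell\ge\bar\ell$, let $T_\ell$ be the number of $a\in\mathcal G_\ell$ for which $H=H_{a,16\delta_\ell}$ satisfies $D_H\ge c_0\delta_\ell$. By (2.3) and (2.7), $\sum_a|q_H|\le C\delta_\ell^2$ on $2O$. Lemma 3.1 with $\Theta(q)=q$ and (3.3) give
$$\mathbb E[1_OT_\ell]\le C\ell^{5/3}\delta_\ell^{1-s}.$$

Let $t_1<\dots<t_M$ be $\delta_L$-separated points of the support, and consider the $M-2$ triples $\{t_i,t_{i+1},t_{i+2}\}$. For indices $i$ of equal parity their convex hulls have disjoint interiors. Hence at most $C$ of them have diameter greater than $\delta_{\bar\ell}$.

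Each remaining triple has diameter in $(\delta_\ell/2,\delta_\ell]$ for some $\bar\ell\le\ell\le L$. It is then of level $\ell$ at the grid point nearest to $t_i$. At most $16$ triples belong to one pair $(\ell,a)$, and by (3.4) this pair is counted in $T_\ell$. We can thus take $S_L=C+16\sum_{\ell=\bar\ell}^LT_\ell$. ∎

**Theorem 3.3.** *Let the assumptions of Section 2 hold and let $1\le s<2$. For almost every $y_d\in X^s$, problem (P) has a unique solution, and each set $\operatorname{supp}\bar u_j'$ has upper box dimension at most $s-1$.*

*Proof.* By Markov's inequality and the Borel–Cantelli lemma, almost surely on $O$ we have $S_L\le L^52^{(s-1)L}$ for all but finitely many $L$. We apply this to every $j$ and to countably many balls covering $X^0$, and use (2.5). ∎

## 4. Finiteness of the Number of Jumps

This section proves the main result.

**Theorem 4.1.** *Let the assumptions of Section 2 hold and let $0\le s\le1$. For almost every $y_d\in X^s$, problem (P) has a unique solution, and each of its components is piecewise constant with finitely many jumps.*

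For all these spaces we use the perturbation (3.1) with $s=1$.

We first localize the sign of $\bar u'$. Let $y^\circ\in X^0$ be a target with a unique solution $u^\circ$, and let $\Phi_j^\circ$ be the associated functions. If targets converge to $y^\circ$, any corresponding solutions are bounded in $BV$. Their weak\* accumulation points are solutions for $y^\circ$, so they converge to $u^\circ$ in $L^2(0,T)^m$. Hence there is a ball $O$ centered at $y^\circ$ such that $\|\bar\Phi_j-\Phi_j^\circ\|_{L^\infty}<\alpha_j/2$ for all $j$, all targets in $2O$, and all their solutions.

Let $\varsigma(a)\in\{\pm1\}$ be the sign of $\Phi_j^\circ(a)$, chosen arbitrarily at zeros. By (2.2) and the uniform continuity of $\Phi_j^\circ$, there is $c_1>0$ such that

$$\varsigma(a)\,\bar u'\ge0\ \text{ on }(a-c_1,a+c_1)\qquad\text{for all }a\text{ and all }y_d\in2O. \tag{4.1}$$

Countably many such balls cover the targets with a unique solution. In view of (2.5), it suffices to show that, almost surely on $O$, the set $\operatorname{supp}\bar u'$ has no accumulation point.

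Given an accumulation point $t_0$, we call a level $\ell$ *active* if the support contains a point $t$ with $\delta_\ell/2<|t-t_0|\le\delta_\ell$. Infinitely many levels are active. The next lemma shows that they cannot be far apart. We put $G_\ell=\lceil3\log_2\ell\rceil$.

**Lemma 4.2.** *Almost surely on $O$ there is $\ell_*$ with the following property. If $\ell\ge\ell_*$ is active for an accumulation point $t_0$, then so is one of the levels $\ell-G_\ell,\dots,\ell-1$.*

*Proof.* Suppose that the conclusion fails for a large $\ell$. Write $\delta=\delta_\ell$ and $R=2^{G_\ell}\delta$, so that $\ell^3\delta\le R\le2\ell^3\delta$. Then
$$\operatorname{supp}\bar u'\cap[t_0-R,t_0+R]\subset[t_0-\delta,t_0+\delta].$$
Let $\mu$ be the mass of $|\bar u'|$ on this cluster, and take $a\in\mathcal G_\ell$ with $|a-t_0|\le\delta/2$. There is a triple of level $\ell$ at $a$, so (3.4) applies to both test functions used below. In each of two cases we show that $y_d$ lies in an event whose probability is summable over $a$ and $\ell$. The Borel–Cantelli lemma then gives the claim.

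*Case 1: $\mu>\delta^{1/3}$.* Take $H=\varsigma(a)H_{a,R,2\delta}$; the sign does not affect $D_H$. On $2O$ we have $|\int HN'|\le\varepsilon:=CR^{5/2}$, and $\varepsilon=o(\delta^{7/3})$. On the cluster, $H_{a,R,2\delta}\le-\delta^2$. Hence (2.7) and (4.1) give
$$q_H\le-\delta^{7/3}+\varepsilon<-\varepsilon,\qquad D_H\ge c_0\delta .$$

We apply Lemma 3.1 with $\Theta(q)=\min\{q+\varepsilon,0\}$. The function $H_{a,R,2\delta}$ is nonnegative outside $(a-2\delta,a+2\delta)$. By (4.1), for every target in $2O$,
$$|\Theta(q_H)|\le4\delta^2\,|\bar u'|\big((a-2\delta,a+2\delta)\big).$$
The sum of the right side over $a$ is at most $C\delta^2$. The probabilities therefore add up to at most
$$C2^\ell e^{-\ell^2/2}+C\ell\cdot\frac{\ell^{2/3}}R\cdot\frac1\delta\cdot\delta^2\le C\ell^{-4/3}.$$

*Case 2: $\mu\le\delta^{1/3}$.* Take $H=H_{a,16\delta}-H_{a+8\delta,16\delta}$. By (2.7),
$$|q_H|\le C\delta^2\mu+C\delta^{5/2}<\varepsilon':=C'\delta^{7/3},\qquad D_H\ge c_0\delta .$$

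Let $\Theta$ be the projection onto $[-\varepsilon',\varepsilon']$, and consider an arbitrary target in $2O$. The supports of $H$ and $\bar u'$ meet for at most $CS_\ell$ values of $a$, where $S_\ell$ is given by Proposition 3.2 for the ball $2O$. For all other $a$,
$$|q_H|=\Big|\int H_{a,16\delta}(t)\big(N'(t)-N'(t+8\delta)\big)\,dt\Big| .$$
By (2.4), $\sum_a|\Theta(q_H)|\le C\delta^{7/3}S_\ell+C\delta^{9/4}$. The probabilities now add up to at most
$$C2^\ell e^{-\ell^2/2}+C\ell^{5/3}\big(\ell^3\delta^{1/3}+\delta^{1/4}\big),$$
which is summable in $\ell$. ∎

*Proof of Theorem 4.1.* Suppose that $y_d\in O$, that the conclusion of Lemma 4.2 holds, and that $t_0$ is an accumulation point of the support. Let $L$ be a sufficiently large active level.

*Step 1. A chain of levels.* Starting from $L$, pass repeatedly to the largest active level that is smaller by at least $4$. Stop at the first level not exceeding $\sqrt L$. By Lemma 4.2 this produces integers

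$$\ell_0\le\sqrt L<\ell_1<\dots<\ell_k=L,\qquad4\le\ell_i-\ell_{i-1}\le G_L+3 . \tag{4.2}$$

In particular $L^{9/10}\le k\le L$. Put $r_i=\delta_{\ell_i}$, so that $16r_i\le r_{i-1}\le16L^3r_i$. By construction,

$$t\in\operatorname{supp}\bar u',\quad|t-t_0|\le r_{i-1}/2\qquad\Longrightarrow\qquad|t-t_0|\le8r_i . \tag{4.3}$$

Let $\eta=\delta_L/L^2$, and choose $a\in\eta\mathbb Z\cap[2c,T-2c]$ with $|a-t_0|\le\eta$. Define
$$H_i=H_{a,r_{i-1}},\qquad1\le i\le k .$$
These functions are linearly independent. Let $q\in\mathbb R^k$ and $D\in\mathbb R^{k\times k}$ be the gradient and the Hessian at $0$ of $\zeta\mapsto U(y_d+\sum\zeta_iBH_i)$.

*Step 2. The gradient lies in a small set.* By (2.7) and (4.3),
$$|q_i|\le\int_{|t-a|\le9r_i}(t-a)^2\,d|\bar u'|+Cr_{i-1}^{5/2}.$$
For each $t$, the sum of $(t-a)^2/r_i^2$ over all $i$ with $|t-a|\le9r_i$ is bounded by an absolute constant, because the $r_i$ decrease geometrically. Moreover $r_{i-1}^{5/2}r_i^{-2}\le CL^{15/2}2^{-\sqrt L/2}$. Hence

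$$\sum_{i=1}^k\frac{|q_i|}{r_i^2}\le C, \tag{4.4}$$

with $C$ independent of $k$ and $L$.

*Step 3. The Hessian has a large determinant.* Choose points $t_i$ of the support with $r_i/2<|t_i-t_0|\le r_i$, and a further point $t'$ of the support with $0<|t'-t_0|\le\eta$. Let $V_i$ be the hat function of $\{t_0,t',t_i\}$. Its diameter $d_i$ lies in $(r_i/2,2r_i]$.

The function $H_i$ coincides with $(t-a)^2$ at $t_0$, at $t'$, and at $t_l$ for $l\ge i$. It vanishes at $t_l$ for $1\le l<i$. Therefore $H_i[t_0,t',t_l]=1$ for $l\ge i$, while for $l<i$
$$\big|H_i[t_0,t',t_l]\big|=\Big|1-\frac{(t_l-a)^2}{(t_l-t_0)(t_l-t')}\Big|\le\frac{C\eta}{r_l}.$$

Put $A_{il}=(BH_i,z_{V_l})$ and $\tilde A_{il}=d_l^{-1}(r_l/r_i)^{1/2}A_{il}$. By (2.8) and (3.3),
$$\big|\tilde A_{il}-(r_l/r_i)^{1/2}H_i[t_0,t',t_l]\big|\le Cr_{i-1}^{3/2}r_i^{-1/2}\le CL^{9/2}2^{-\sqrt L}.$$
The main term equals $1$ for $l=i$. It is at most $4^{i-l}$ for $l>i$, and at most $CL^{-2}$ in modulus for $l<i$. For large $L$, the absolute row sums of $\tilde A-\mathrm{Id}$ are thus at most $1/2$. All eigenvalues of $\tilde A$ then have modulus at least $1/2$, and
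$$|\det A|=|\det\tilde A|\prod_id_i\ge2^{-k}\prod_id_i .$$

In particular the $V_i$ are linearly independent. Let $P$ be their Gram matrix in $L^2(0,T)$; Hadamard's inequality gives $\det P\le\prod_i(d_i/3)$. Maximizing (2.6) over their span yields $D\ge\Lambda^{-1}AP^{-1}A^\top$. Consequently, with a constant $c_2>0$,

$$\det D\ge c_2^k\prod_{i=1}^kr_i . \tag{4.5}$$

*Step 4. The probability of (4.4) and (4.5).* We now fix $a$ and integers as in (4.2), and estimate the probability that both inequalities hold. For a convex function $h$ on $\mathbb R^k$ and a Borel set $E$ of points of twice differentiability, one has [11, Section 4]
$$\int_E\det\nabla^2h\le|\nabla h(E)| .$$
We apply this to $U$ as a function of $\zeta$ in (3.2), with all other random variables frozen. The set (4.4) has volume $(2C)^k\prod_ir_i^2/k!$. Hence the values of $\zeta$ for which (4.4) and (4.5) hold have Lebesgue measure at most $C^k\prod_ir_i/k!$.

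By (3.3), the density of $\zeta$ is at most $\prod_i(CL^{2/3}/r_{i-1})$. The probability is therefore at most
$$\frac{(CL^{2/3})^k}{k!}\prod_{i=1}^k\frac{r_i}{r_{i-1}}=\frac{(CL^{2/3})^k}{k!}\,2^{\ell_0-L}.$$

There are at most $CL^22^L$ choices of $a$. For given $k$ and $\ell_0$ there are at most $\binom L{k-1}\le L^k/k!$ chains. For large $L$, the union of all these events thus has probability at most
$$CL^22^{\sqrt L}\sum_{k\ge L^{9/10}}\Big(\frac{CL^{5/3}}{k^2}\Big)^k\le CL^2\,2^{\sqrt L-L^{9/10}} .$$
This is summable in $L$, so almost surely the union occurs for only finitely many $L$. By Steps 1–3, an accumulation point makes it occur for infinitely many $L$. Hence $\operatorname{supp}\bar u'$ is finite almost surely on $O$. ∎

**Remark 4.3.** Multiplying the perturbation in (3.1) by a positive number changes only the constants. If $f\equiv0$, every target has a unique solution. In that case the proof shows that, for any given target, an arbitrarily small multiple of this Gaussian perturbation in $X^1$ produces a step control with probability one.

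## 5. Optimality of the Results

In this section $f\equiv0$. All other data are as in Section 2.

**Theorem 5.1.** *Let $f\equiv0$.*

1. *If $1<s<2$, the set of $y_d\in X^s$ for which $\bar u_1'$ has a nonzero Cantor part and $\operatorname{supp}\bar u_1'$ has Hausdorff and box dimension $s-1$ is not negligible.*
2. *If $s\ge2$, there is a ball in $X^s$ on which $\bar u_1'$ has a nonzero absolutely continuous part.*

The proof rests on controls whose fine structure survives perturbations of the target. Let $1<s\le2$ and $I=[T/4,3T/4]$, and let $K\subset[3T/8,5T/8]$ be compact. Fix $\Phi^*\in C_c^\infty(0,T)$ with $0\le\Phi^*\le\alpha_1$ and $\Phi^*=\alpha_1$ on $[T/8,7T/8]$.

Let $u^*=(u_1^*,0,\dots,0)$, where $u_1^*$ has mean zero, its derivative $\nu$ is a nonnegative measure on $[T/8,7T/8]$, and

$$\nu\ge\operatorname{dist}(t,K)^{s-2}\,dt\quad\text{on }I. \tag{5.1}$$

For $s=2$ the density in (5.1) is understood to be $1$. Put $y^*=y_{u^*}+B_1\Phi^*$. For this target the adjoint state of $u^*$ is $(\Phi^*)'\psi_1$. Hence (2.2) holds, with the functions $\Phi^*,0,\dots,0$, and $u^*$ is the solution.

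For $p\in L^2(Q)$ let $-\partial_t\varphi_p-\Delta\varphi_p=p$ with $\varphi_p(T)=0$, and set $\mathcal Tp=-\partial_t(\varphi_p,g_1)$. Lemma 2.2, with time reversed, gives

$$\|\mathcal Tp\|_{H^\sigma(I)}\le C\|p\|_{H^\sigma(T/4,T;L^2(\Omega))}. \tag{5.2}$$

Let $I_\delta(a)=(a-\delta,a+\delta)$. From now on $\delta$ runs through the numbers $2^iT/8$, $i\in\mathbb Z$. For $a\in[3T/8,5T/8]$ we define
$$\operatorname{osc}_a(w,\delta)=\min_{P\text{ affine}}\delta^{-1/2}\|w-P\|_{L^2(I_\delta(a))},\qquad p^\sharp(a)=\sup_{\delta\le T/8}\delta^{-s}\operatorname{osc}_a(\mathcal Tp,\delta).$$

**Proposition 5.2.** *There is $\eta>0$, depending on $K$ and $u^*$ only through an upper bound for the mass of $\nu$, with the following property. Let $\|p\|_{X^0}\le\eta$, let $\bar u$ be the solution for $y^*+p$, and let $K_p$ be the compact set $\{a\in K:p^\sharp(a)\le\eta\}$. Then*

$$\bar u_1'(I_\delta(a))\ge c\,\delta^{s-1}\qquad\text{for all }a\in K_p\text{ and }\delta\le T/8. \tag{5.3}$$

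*If $K$ can be covered by $o(\delta^{1-s})$ intervals of length $\delta$ as $\delta\to0$, then $\bar u_1'$ and $\nu$ have the same restriction to $K_p$.*

*Proof. Step 1. Global estimates.* Put $v=\bar u-u^*$, $V_j(t)=\int_0^tv_j$ and $z=\bar y-y_{u^*}$. By convexity, $\|z\|_{L^2(Q)}\le\|p\|_{L^2(Q)}$. By Lemma 2.3, $v$ is bounded, and so $\partial_tz$ is bounded in $L^2(Q)$. Hence $\sup_t\|z(t)\|_{L^2(\Omega)}\le C\sqrt\eta$. Since $V_j(t)=(z(t),\psi_j)-\int_0^t(z,\Delta\psi_j)$, we obtain $\|V_j\|_{L^\infty}\le C\sqrt\eta$.

The functions $\bar\Phi_j$ therefore differ from $\Phi^*,0,\dots,0$ by at most $C\sqrt\eta$. For small $\eta$, (2.2) shows that $\bar u_1$ is nondecreasing and that $v_2,\dots,v_m$ are constants of size $O(\sqrt\eta)$.

Write $V=V_1$, extended by zero outside $[0,T]$, and $\Psi=\Phi^*-\bar\Phi_1$. Then $\Psi''=\mathcal T(z-p)$. On $I$ we have $\Psi\ge0$, and $\Psi=\Psi'=0$ at the points of $\operatorname{supp}\bar u_1'$.

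*Step 2. The equation for $\Psi$.* Let $\lambda_i$ be the Dirichlet eigenvalues of $-\Delta$. Let $\gamma_i$ be the coefficients of $g_1$ in an orthonormal eigenbasis, and let $\gamma=\sum\gamma_i^2>0$. The contribution of $v_1$ to $\mathcal Tz$ is $-\sum\gamma_i^2w_i'$, where
$$-w_i''+\lambda_i^2w_i=V',\qquad w_i'(0)=\lambda_iw_i(0),\qquad w_i(T)=0 .$$
The function $Y_i=V+w_i'$ satisfies $Y_i'=\lambda_i^2w_i$. Hence
$$Y_i''=\lambda_i^2(Y_i-V),\qquad Y_i'(0)=\lambda_iY_i(0),\qquad Y_i'(T)=0 .$$
The maximum principle gives $|Y_i|\le\|V\|_{L^\infty}$. We have obtained

$$\Psi''=\gamma V-\mathcal R,\qquad\mathcal R=\sum_i\gamma_i^2Y_i+\mathcal Tp+\mathcal R_0 . \tag{5.4}$$

Here $\mathcal R_0$ comes from the constants $v_2,\dots,v_m$. By Lemma 2.2 and (5.2), $|\mathcal R_0''|\le C\sqrt\eta$ on $I$.

Let $k_\lambda(t)=\frac\lambda2e^{-\lambda|t|}$. The difference $Y_i-k_{\lambda_i}*V$ solves $Y''=\lambda_i^2Y$ on $(0,T)$ and is bounded by $2\|V\|_{L^\infty}$. It is thus bounded by $2\|V\|_{L^\infty}(e^{-\lambda_it}+e^{-\lambda_i(T-t)})$. Uniformly in $i$, it follows that

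$$|(Y_i-k_{\lambda_i}*V)''|\le C\sqrt\eta\quad\text{on }I. \tag{5.5}$$

*Step 3. Iteration.* Fix $a\in K_p$ and omit it from the notation. We claim that

$$\operatorname{osc}(V,\delta)\le\varepsilon_0\delta^s\qquad\text{for all }\delta, \tag{5.6}$$

with a small absolute constant $\varepsilon_0$. For $\delta\ge T/8$ this follows from Step 1 if $\eta$ is small. Assume that (5.6) holds for some $\delta\le T/8$ and all larger radii. We prove it for $\delta/2$.

We first find contact points on both sides of $a$. Fix $\theta_0\in C_c^\infty(\frac12,1)$ with $\theta_0\ge0$ and $\int\theta_0=1$, and let $\theta(t)=\theta_0(\pm(t-a)/\delta)$. Let $P_\delta$ be the best affine approximation of $V$ on $I_\delta$. Then
$$\Big|\int\theta\,dv_1'\Big|=\Big|\int\theta''(V-P_\delta)\Big|\le C\varepsilon_0\delta^{s-1},$$
whereas $\int\theta\,d\nu\ge\delta^{s-1}$ by (5.1). We fix $\varepsilon_0$ so that $\int\theta\,d\bar u_1'\ge\frac12\delta^{s-1}$. This gives (5.3) for the radius $\delta$. It also gives points $t_-<a<t_+$ of $\operatorname{supp}\bar u_1'$ with $\delta/2<|t_\pm-a|<\delta$.

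Both $\Psi$ and $\Psi'$ vanish at $t_\pm$. For every affine $P$ we therefore have
$$\int_{t_-}^{t_+}\Psi''(\gamma V-P)=\gamma\int_{t_-}^{t_+}\Psi\,d(\bar u_1'-\nu)=-\gamma\int_{t_-}^{t_+}\Psi\,d\nu\le0 .$$
Together with (5.4), this gives $\|\gamma V-P\|\le\|\mathcal R-P\|$ in $L^2(t_-,t_+)$. Thus

$$\operatorname{osc}(V,\delta/2)\le\sqrt2\,\gamma^{-1}\operatorname{osc}(\mathcal R,\delta). \tag{5.7}$$

It remains to estimate $\mathcal R$. For $\delta'\ge\delta$ the induction hypothesis gives
$$|P_{2\delta'}-P_{\delta'}|(t)\le C\varepsilon_0(\delta')^{s-1}\big(\delta'+|t-a|\big).$$
Since $s>1$, summation shows that $E=V-P_\delta$ satisfies $\|E\|_{L^2(I_\varrho)}\le C\varepsilon_0\varrho^{s+1/2}$ for all $\varrho\ge\delta$. Convolution with $k_\lambda$ preserves affine functions, so $k_\lambda*V$ and $k_\lambda*E$ have the same oscillation. We distinguish two cases.

- If $\lambda\delta\ge1$, Minkowski's inequality gives
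$$\|k_\lambda*E\|_{L^2(I_\delta)}\le C\varepsilon_0\int k_\lambda(\tau)(\delta+|\tau|)^{s+1/2}d\tau\le C\varepsilon_0\delta^{s+1/2}.$$
- If $\lambda\delta<1$, splitting the convolution at the distances $2^l/\lambda$ gives $|k_\lambda*E|\le C\varepsilon_0\lambda^{-s}$ on $I_\delta$. From $(k_\lambda*E)''=\lambda^2(k_\lambda*E-E)$ and Poincaré's inequality we get $\operatorname{osc}(k_\lambda*E,\delta)\le C\varepsilon_0\delta^2\lambda^{2-s}$.

In both cases $\operatorname{osc}(k_\lambda*V,\delta)\le C\varepsilon_0\delta^s$. Given a threshold $\lambda^*$, we use this bound and (5.5) for $\lambda_i>\lambda^*$. For $\lambda_i\le\lambda^*$ we use $|Y_i''|\le2(\lambda^*)^2\|V\|_{L^\infty}$. Since $a\in K_p$, the result is
$$\operatorname{osc}(\mathcal R,\delta)\le\Big(C\varepsilon_0\sum_{\lambda_i>\lambda^*}\gamma_i^2+C\big(1+(\lambda^*)^2\big)\sqrt\eta+\eta\Big)\delta^s .$$
We choose first $\lambda^*$ large and then $\eta$ small, both independently of $a$ and $\delta$. Then (5.7) gives (5.6) for $\delta/2$. This proves (5.6) and (5.3).

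*Step 4. The measures agree on $K_p$.* Take a smooth partition of unity formed by translates of one rescaled bump, with supports of length $\delta$. Keep the members $\theta_i$ whose supports meet $K_p$. There are $o(\delta^{1-s})$ of them, and their sum converges boundedly to $1_{K_p}$ as $\delta\to0$.

For $\phi\in C^2[0,T]$, two integrations by parts and (5.6) give $|\int\phi\,\theta_i\,dv_1'|\le C_\phi\delta^{s-1}$. Summing over $i$ and letting $\delta\to0$, we obtain $\int_{K_p}\phi\,dv_1'=0$. ∎

*Proof of Theorem 5.1.* We first show that, for $1<s\le2$,

$$\|p^\sharp\|_{L^2(3T/8,\,5T/8)}\le C\|p\|_{X^s}. \tag{5.8}$$

Using (5.2), extend $\mathcal Tp|_I$ to $w\in H^s(\mathbb R)$. If $s=2$, then $p^\sharp$ is bounded by a multiple of the Hardy–Littlewood maximal function of $w''$, which gives (5.8). If $s<2$, we split $w$ at the frequency $1/\delta$ and find
$$\int\operatorname{osc}_a(w,\delta)^2\,da\le C\int\min\{1,\delta^4\omega^4\}\,|\hat w(\omega)|^2\,d\omega .$$
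Multiplication by $\delta^{-2s}$ and summation over $\delta$ give (5.8).

Next, if $u_1^*\in H^{s-1}(0,T)$, then $y^*$ is bounded and, by Lemma 2.2, of class $H^s$ away from $t=0$. We multiply $y^*$ by a smooth function of time that vanishes near $0$ and equals $1$ outside a short initial interval. This gives $\tilde y\in X^s$ with $\|\tilde y-y^*\|_{X^0}\le\eta/2$ and $\mathcal T(\tilde y-y^*)=0$ on $I$. Proposition 5.2 thus applies to the targets $\tilde y+p$ with $\|p\|_{X^0}\le\eta/2$, with the same sets $K_p$.

*Proof of 2.* We use Proposition 5.2 with exponent $2$, with $K=[3T/8,5T/8]$, and with a smooth $u_1^*$. Then $\tilde y$ belongs to every $X^s$. By (5.8), $K_p$ has positive Lebesgue measure whenever $\|p\|_{X^s}$ is small. By (5.3) and Lebesgue's differentiation theorem, the absolutely continuous part of $\bar u_1'$ has positive density almost everywhere on $K_p$.

*Proof of 1.* Put $d=s-1\in(0,1)$. Let $K^0\subset[3T/8,T/2]$ be the symmetric Cantor set whose $k$-th generation consists of $2^k$ intervals of length
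$$\varrho_k=\frac T8\big(2^{-k}(k+1)^{-2}\big)^{1/d},\qquad k\ge0 .$$
Let $\mu^0$ be the measure that gives mass $2^{-k}$ to each of these intervals. For $\tau\in[0,T/8]$ let $K^\tau$ and $\mu^\tau$ be the translates by $\tau$, and set
$$\nu^\tau=\mu^\tau+1_I\operatorname{dist}(t,K^\tau)^{d-1}dt .$$
Since $\sum2^k\varrho_k^d<\infty$, these measures have uniformly bounded mass, and $K^\tau$ can be covered by $o(\delta^{-d})$ intervals of length $\delta$.

An interval of length $h\in(\varrho_{k+1},\varrho_k]$ meets at most two intervals of generation $k$, and all intervals of this generation have equal $\nu^\tau$-mass. Its own mass is thus at most
$$C(2^{-k}+h^d)\le C_{d'}h^{d'}\qquad\text{for every }d'<d .$$
This has two consequences. First, by the mass distribution principle, every set of positive $\mu^\tau$-measure has Hausdorff dimension at least $d$. Second, the monotone function $u_1^*$ with derivative $\nu^\tau$ satisfies $\int|u_1^*(t+h)-u_1^*(t)|^2dt\le Ch^{1+d'}$. Taking $d'>2d-1$, we obtain $u_1^*\in H^d(0,T)$. Let $\tilde y^\tau\in X^s$ be the corresponding targets.

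Let $\mathfrak m$ be any Borel probability measure on $X^s$, and let $p_1$ be a point of its support. By (5.8) there is a ball $O\subset X^s$ around $0$ such that every $p\in O$ satisfies $\|p\|_{X^0}\le\eta/2$ and
$$\int_0^{T/8}\!\!\int(p^\sharp)^2\,d\mu^\tau\,d\tau\le\|p^\sharp\|_{L^2}^2<\frac{\eta^2T}{16}.$$
For each $p\in O$, the inequality $\int(p^\sharp)^2d\mu^\tau<\eta^2$ therefore holds for a set of $\tau$ of measure at least $T/16$. Since $\mathfrak m(p_1+O)>0$, Fubini's theorem gives one $\tau$ and a Borel set $O'\subset O$ with $\mathfrak m(p_1+O')>0$ such that this inequality holds for all $p\in O'$.

For these $p$ we have $\mu^\tau(K_p^\tau)>0$. By Proposition 5.2, the solution for $\tilde y^\tau+p$ satisfies $\bar u_1'=\mu^\tau$ on $K_p^\tau$. This restriction is nonzero, has no atoms, and is singular with respect to Lebesgue measure. Hence $\bar u_1'$ has a Cantor part, and its support has Hausdorff dimension at least $d$.

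The set of targets with these two properties thus contains a translate of a set of positive $\mathfrak m$-measure. Since $\mathfrak m$ was arbitrary, it is not negligible. It remains so after we remove the exceptional set of Theorem 3.3, and on what is left both dimensions equal $s-1$. ∎

Theorems 3.3, 4.1 and 5.1 combine to give two exact thresholds.

**Corollary 5.3.** *Let $f\equiv0$, $y_0\in H_0^1(\Omega)\cap L^\infty(\Omega)$ and $s\ge0$.*

1. *The solution of (P) is a step function with finitely many jumps for almost every $y_d\in X^s$ if and only if $s\le1$.*
2. *Its derivative is singular with respect to Lebesgue measure for almost every $y_d\in X^s$ if and only if $s<2$.*

**Remark 5.4.** Optimality of the thresholds has been proved only for $f\equiv0$. In the semilinear case, Theorems 3.3 and 4.1 concern global solutions and make no assertion about local ones. We also leave open whether Theorem 4.1 holds in the smaller space of targets that are continuously differentiable in time.
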